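# Optimal shrinkage-based portfolio selection for serially dependent returns in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Okhrin and Parolya derived the optimal intensity for shrinking the sample mean-variance portfolio towards a target when the number of assets $p$ is comparable to the sample size $n$. Their theorem needs temporal independence, independent components and $4+\varepsilon$ moments, and for $p>n$ it concerns an infeasible inverse. We show that their formula can fail already for 1-dependent returns. We then construct a bona fide intensity which attains the oracle utility under general serial dependence, without modelling that dependence. The result covers short-memory linear processes with non-commuting coefficients, nonlinear processes with $2+\varepsilon$ moments, and $m$-dependent returns with finite variances. It applies to the ordinary, ridge and Moore–Penrose inverses. For Gaussian vector autoregressions the intensity is estimated at the rate $\sqrt{\log n/n}$, which is optimal up to the logarithm. Finally, we replace the scalar intensity by functions of the sample spectrum and attain the oracle over all bounded Lipschitz shrinkage functions.

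*JEL Classification:* G11, C13, C14, C32, C58

*Keywords:* expected utility portfolio, large-dimensional asymptotics, serial dependence, Moore–Penrose inverse, nonlinear shrinkage.

## 1 Introduction

In the theory of Markowitz (1952), an investor with risk aversion $\gamma>0$ maximizes
$$w'\mu-\frac{\gamma}{2}\,w'\Sigma w\quad\text{subject to}\quad w'\mathbf 1=1,$$
where $\mu$ and $\Sigma$ are the mean and the covariance matrix of $p$ asset returns. The solution is the expected utility (EU) portfolio
$$w_{EU}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1}+\gamma^{-1}Q\mu,\qquad Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1'\Sigma^{-1}}{\mathbf 1'\Sigma^{-1}\mathbf 1},$$
and $s=\mu'Q\mu$ is the slope parameter of the efficient frontier.

Substituting sample moments works badly when $p/n\to c>0$. One remedy is to shrink the eigenvalues of the sample covariance matrix (Ledoit and Wolf, 2017). Another is to shrink the weights (Kan and Zhou, 2007; Frahm and Memmel, 2010). Bodnar, Okhrin and Parolya (2023), hereafter BOP, found the limit of the optimal intensity for shrinking the sample EU portfolio towards a target, and estimated it consistently for $c<1$. Their data matrix is a linear transform of i.i.d. entries with $4+\varepsilon$ moments. They leave open vector autoregressive (VAR) returns, the Moore–Penrose inverse for $c>1$, and double shrinkage, which also regularizes the covariance matrix.

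Most later work retains independence over time. Bodnar et al. (2021) prove asymptotic normality of the estimated intensity for Gaussian returns and $c<1$. Bodnar, Parolya and Thorsén (2024) develop double shrinkage for the minimum variance portfolio. Bodnar and Parolya (2024) and Bodnar, Derumigny and Parolya (2026) study pseudo-inverses and higher-order shrinkage of the precision matrix. The last three papers assume independent components and a bounded spectrum. Meng, Cao and Wang (2024) estimate the out-of-sample Sharpe ratio of ridge portfolios.

Closest to our method are two leave-one-out procedures. Kelly et al. (2023) use one to combine ridge portfolios. Lu, Goodhill and Hu (2026) prove uniform consistency of the leave-one-out risk over Krylov spaces of regression estimators, including elliptical designs. For dependent samples, El Karoui (2013) computes the risk of the sample Markowitz portfolio, and Atanasov et al. (2024) and Luo, Li and Sur (2024) correct generalized cross-validation in ridge regression. These three papers rely on separable or rotationally invariant structures. We know of no consistent shrinkage intensity for a general high-dimensional VAR process.

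The aim of this paper is to attain the oracle of BOP without such structure.

1. The returns need only be approximable by $m$-dependent ones with $m=o(n)$, subject to the size conditions of Section 2. If the approximation error does not vanish, no estimator is consistent in general.
2. For $c>1$ we treat the Moore–Penrose portfolio itself, and the ridge portfolio is covered for every $c$, including $c=1$.
3. Independent components are not required, and finite variances suffice for $m$-dependent returns.
4. The same method attains the oracle of double shrinkage and of nonlinear shrinkage with an estimated mean.

We use cross-validation with gaps, due to Burman, Chow and Nolan (1994) and Racine (2000). The covariance identity in Lemma 5.3 comes from the stability theory of cross-validation (Kumar et al., 2013; Bayle et al., 2020). The dependence condition follows Wu (2005) and Hörmann and Kokoszka (2010). Our main technical step is a pathwise bound on the effect of deleting a stretch of observations. It uses only in-sample returns, and so needs no independence.

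Section 2 presents the estimators and the main results. Section 3 verifies the assumptions in specific models, and Section 4 concludes. The proofs are in the Appendix.

## 2 Optimal shrinkage estimator under serial dependence

Let $y_1,\dots,y_n\in\mathbb R^p$ have common mean $\mu$ and common positive definite covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The target $b$ is nonrandom, with $b'\mathbf 1=1$ and variance $V_b=b'\Sigma b$. All of these may depend on $n$.

Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_q$ of lengths between $m$ and $2m$, where $m=m_n\ge1$. The $j$th *window* is $W_j=I_{j-1}\cup I_j\cup I_{j+1}$, with $I_0=I_{q+1}=\emptyset$, and $J_j$ is its complement. Let $\mathcal J$ be the family of index sets left after deleting at most two windows. For $J\in\mathcal J$ put
$$\bar y_J=\frac1{|J|}\sum_{i\in J}y_i,\qquad S_J=\frac1n\sum_{i\in J}(y_i-\bar y_J)(y_i-\bar y_J)'.$$
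The subscript is omitted for the full sample. Let $X_j$ be the matrix with columns $y_i-\mu$, $i\in W_j$.

Fix a nonrandom $t=t_n\ge0$ and write
$$\Sigma_t=\Sigma+tI,\qquad \|w\|^2=w'\Sigma_tw,\qquad |a|_*^2=a'\Sigma_t^{-1}a.$$
For a matrix $X$, $|X|_*$ is the spectral norm of $\Sigma_t^{-1/2}X$. We make three assumptions.

**(A1)** There is an $m$-dependent sequence $y_1^\circ,\dots,y_n^\circ$ such that $y_i^\circ$ has the same law as $y_i$ and $E(y_i-y_i^\circ)'\Sigma^{-1}(y_i-y_i^\circ)\le\tau_n^2$ for all $i$. Here $m$-dependent means that families indexed by sets at distance greater than $m$ are independent.

**(A2)** The standardized portfolio returns $x=v'(y_i-\mu)$, $v'\Sigma v=1$, satisfy
$$\omega(L):=\sup_{n,i,v}E[x^2\mathbb 1\{|x|>L\}]\to0\quad\text{as }L\to\infty.$$
We write **(A2′)** if $\sup_{n,i,v}Ex^4<\infty$.

**(A3)** There are a constant $r\ge1$ and sequences $\nu_n\ge1$ and $\varpi_n$ such that

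- (a) $E\max_{k\le n}\big|\sum_{i\le k}(y_i-\mu)\big|_*^2\le rn^2$;
- (b) with probability at least $1-\varpi_n$, we have $\Sigma_t\preceq r(S_J+tI)$ for all $J\in\mathcal J$, and $|X_j|_*^2\le\nu_nn$ for all $j$;
- (c) $\eta_n^2:=\nu_n\big(m/n+n\tau_n^2/m\big)+\varpi_n\to0$.

Assumption (A3) says that the sample mean has bounded Mahalanobis error, that the matrices to be inverted are not nearly singular relative to $\Sigma_t$, and that no window dominates the sample. Our rate of convergence is
$$\varepsilon_n=\eta_n\ \text{ under (A2′)},\qquad \varepsilon_n=\eta_n^{1/2}+\omega(\eta_n^{-1/2})\ \text{ otherwise}.$$
In both cases $\varepsilon_n\to0$.

### 2.1 Oracle estimator

Let $A$ be either $(S+tI)^{-1}$, which is $S^{-1}$ when $t=0$, or the Moore–Penrose inverse $S^+$. The sample EU portfolio is
$$\hat w_S=\hat VA\mathbf 1+\gamma^{-1}A(\bar y-\hat R\mathbf 1),\qquad \hat V=\frac1{\mathbf 1'A\mathbf 1},\qquad \hat R=\hat V\,\mathbf 1'A\bar y. \tag{2.1}$$
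As in BOP, we fix $\beta\in(0,\infty]$ and evaluate a portfolio by
$$\mathcal L(w)=\tfrac12w'\Sigma w-\beta^{-1}w'\mu .$$
The choice $\beta=\gamma$ gives the unconditional out-of-sample utility, up to the factor $-\gamma$, and $\beta=\infty$ gives half the variance. With $d=\hat w_S-b$, the minimizer of $\mathcal L(b+\alpha d)$ is
$$\alpha_n^*=\frac{\beta^{-1}d'\mu-d'\Sigma b}{d'\Sigma d}.$$

**Example.** Take $\Sigma=I$, $b=\mathbf 1/p$, $\beta=\gamma$, $A=S^{-1}$, $\mathbf 1'\mu=0$ and $\mu'\mu=s>0$. For independent Gaussian returns, Theorem 2.1 of BOP gives
$$\alpha_n^*\to a(s,c):=\frac{s(1-c)^2}{s+c}. \tag{2.2}$$
Now let $c<1/2$ and $y_{2i-1}=y_{2i}$, with independent pairs. The sample is 1-dependent and has the same moments $\bar y$ and $S$ as an independent sample of size $n/2$. Hence $\alpha_n^*\to a(s,2c)$, and the plug-in slope tends to $(s+2c)/(1-2c)$. The bona fide intensity of BOP therefore tends to $a(\tilde s,c)$, where $\tilde s=\{s(1-c)+c\}/(1-2c)$. As $s\downarrow0$, the first limit tends to $0$ and the second to $(1-c)/2$. Thus serial dependence changes the theorem, and ignoring it can give a portfolio worse than the target.

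### 2.2 Estimation of out-of-sample moments

For a function $\varphi$ on $[0,1]$ put
$$T_J=(S_J+tI)^{-1},\qquad A_J(\varphi)=T_J\,\varphi(tT_J).$$
A *rule* consists of numbers $\alpha_0,R$ and functions $\varphi,\psi\in C^3[0,1]$. On the subsample $J$ it gives the weights
$$w_J=\alpha_0b+A_J(\varphi)\mathbf 1+A_J(\psi)(\bar y_J-R\mathbf 1).$$
We write $w$ both for the rule and for its full-sample weights. Its size is
$$N(w)=|\alpha_0|\sqrt{V_b}+|\mathbf 1|_*\|\varphi\|_{C^3}+h_R\|\psi\|_{C^3},\qquad h_R=1+|\mu-R\mathbf 1|_*.$$

For $i\in I_j$ let $\zeta_i(w)=w_{J_j}'(y_i-\bar y)$. Let $\hat C(w,\tilde w)$ be the sample covariance, with divisor $n$, of $\zeta_i(w)$ and $\zeta_i(\tilde w)$, and let
$$\hat M(w)=\frac1n\sum_{j}\sum_{i\in I_j}w_{J_j}'(y_i-R\mathbf 1).$$

**Theorem 2.1.** *Under (A1)–(A3),*
$$\sup_w\frac{|\hat M(w)-w'(\mu-R\mathbf 1)|}{h_RN(w)}+\sup_{w,\tilde w}\frac{|\hat C(w,\tilde w)-w'\Sigma\tilde w|}{N(w)N(\tilde w)}=O_P(\varepsilon_n),$$
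*where the suprema run over all nonzero rules.*

Because the bound is uniform, the rule may be chosen after seeing the data.

### 2.3 Bona fide estimator

Let $A_{J_j}$ be the analogue of $A$ computed from $S_{J_j}$. Keep $\hat V$ and $\hat R$ at their full-sample values, and set
$$d_{J_j}=\hat VA_{J_j}\mathbf 1+\gamma^{-1}A_{J_j}(\bar y_{J_j}-\hat R\mathbf 1)-b .$$
With $R=\hat R$, the bona fide intensity is
$$\hat\alpha=\frac{\beta^{-1}\hat M(d)-\hat C(d,b)}{\hat C(d,d)}.$$

For $A=S^+$ the estimator does not involve $t$, which only enters the following condition.

**(A4)** We have $t>0$ and $\mathbf 1'\Sigma_t^{-1}\mathbf 1/\mathbf 1'S^+\mathbf 1=O_P(1)$. With probability tending to one, none of $S,S_{J_1},\dots,S_{J_q}$ has an eigenvalue in $(0,2t)$.

Errors are measured on the scale
$$\sigma_n^2=1+s+V_b+V_t,\qquad V_t=\frac1{\mathbf 1'\Sigma_t^{-1}\mathbf 1}\le V_b+t\,b'b .$$

**Theorem 2.2.** *Assume (A1)–(A3), and also (A4) if $A=S^+$.*

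*(a) Let $\hat\alpha_\Theta$ be the point of a fixed compact interval $\Theta$ nearest to $\hat\alpha$. Then*
$$\mathcal L(b+\hat\alpha_\Theta d)-\min_{\alpha\in\Theta}\mathcal L(b+\alpha d)=O_P(\varepsilon_n\sigma_n^2).$$

*(b) If $\sigma_n^2/d'\Sigma d=O_P(1)$, then*
$$\hat\alpha-\alpha_n^*=O_P(\varepsilon_n),\qquad \mathcal L(b+\hat\alpha d)-\mathcal L(b+\alpha_n^*d)=O_P(\varepsilon_n^2\sigma_n^2).$$

The condition in (b) says that the sample portfolio is distinguishable from the target. It is verified for VAR processes in Corollary 3.1. The next result shows what cannot be improved.

**Proposition 2.1.** *Let $p/n\to c\in(0,1)$, $b=\mathbf 1/p$, $\beta=\gamma$ and $A=S^{-1}$.*

*(a) No estimator of $\alpha_n^*$ has error $o_P(n^{-1/2})$ in every sequence of i.i.d. Gaussian models with $\Sigma=I$ and bounded $\mu'\mu$.*

*(b) For every $\tau>0$ there is a model satisfying (A1) with $\tau_n=\tau$, (A2′), (A3)(a), and (A3)(b) with bounded $\nu_n$ and $\varpi_n\to0$, in which every estimator that is consistent in those Gaussian models is inconsistent.*

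Conversely, suppose that $\nu_n$ is bounded and $\tau_n\to0$ for some $m=o(n)$. Then $m/n+n\tau_n^2/m$ can be made to vanish by enlarging $m$. In this sense the dependence condition is sharp.

### 2.4 Nonlinear shrinkage of the weights

Compute $\hat V$ and $\hat R$ in (2.1) with $A=T$, and put
$$\hat s=(\bar y-\hat R\mathbf 1)'T(\bar y-\hat R\mathbf 1),\qquad \hat\sigma=1+\hat V^{1/2}+\hat s^{1/2}.$$
Consider the portfolios
$$w=\alpha_0b+\hat\sigma\hat V^{1/2}A(\varphi)\mathbf 1+A(\psi)(\bar y-\hat R\mathbf 1),\qquad w'\mathbf 1=1. \tag{2.3}$$
Let $\mathcal W_H$ be those with $|\alpha_0|,\|\varphi\|_{C^3},\|\psi\|_{C^3}\le H$. Let $\mathcal V_K$ be those for which $|\alpha_0|$ and the suprema and Lipschitz constants of $\varphi$ and $\psi$ are at most $K$. Let $\hat w_{NL}$ minimize the convex criterion $\frac12\hat C(w,w)-\beta^{-1}\hat M(w)$ over $\mathcal W_H$, to within $1/n$.

**Theorem 2.3.** *Assume (A1)–(A3) and let $H=H_n\ge1$. Then*
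$$\mathcal L(\hat w_{NL})\le\inf_{w\in\mathcal W_H}\mathcal L(w)+O_P(H^2\varepsilon_n\sigma_n^2).$$
*If $H\to\infty$, then for every fixed $K$,*
$$\mathcal L(\hat w_{NL})\le\inf_{w\in\mathcal V_K}\mathcal L(w)+O_P\big((H^2\varepsilon_n+H^{-1/2})\sigma_n^2\big).$$

The choice $H=\varepsilon_n^{-2/5}$ gives the remainder $O_P(\varepsilon_n^{1/5}\sigma_n^2)$. The oracles here know $\mu$, $\Sigma$ and the sample.

**Remark 1.** Suppose that $\chi$ is bounded, Lipschitz and bounded away from zero, and use $A(\chi)$ in (2.1). The coefficient of $A(\chi)\mathbf 1$ is then at most a constant times $\hat V+(\hat V\hat s)^{1/2}$. Hence this nonlinear plug-in portfolio, shrunk towards $b$ with any bounded intensity, lies in $\mathcal V_K$ for a fixed $K$. The ridge inverse with parameter $t'$ corresponds to $\chi(y)=\{1+(t'/t-1)y\}^{-1}$. So for $t'/t$ in a compact subset of $(0,\infty)$, the double shrinkage portfolios lie in $\mathcal W_H$ for a fixed $H$.

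**Remark 2.** The larger class gives a strictly larger gain, even for independent returns. In the setting of (2.2), the oracle of BOP improves on the utility of $b$ by $(1-c)s^2/\{2\gamma(s+c)\}$ in the limit. The best portfolio of the form $b+\alpha(\bar y-p^{-1}\mathbf 1\mathbf 1'\bar y)$ improves on it by $s^2/\{2\gamma(s+c)\}$. For $t=1$ the latter portfolio is of the type in Remark 1, because the spectrum of $S$ is bounded.

## 3 Models for the asset returns

In this section $K$, $\delta>0$ and $\varrho\in(0,1)$ are constants, and $p\le Kn$. We first consider the dynamics.

**Proposition 3.1.** *In each of the following cases, and for every $t\ge0$, conditions (A1), (A2) and (A3)(a) hold. Moreover, $\max_j|X_j|_*^2\le\nu_nn$ with probability tending to one, for some $\nu_n$ with $\nu_n(m/n+n\tau_n^2/m)\to0$.*

*(i) The returns are $m$-dependent for a fixed $m$ and satisfy (A2).*

*(ii) We have $y_i=\mu+\sum_{l\ge0}\Phi_l\xi_{i-l}$ with $p\times p$ matrices $\Phi_l$. The entries of the $\xi_i$ are i.i.d. from a fixed standardized law with finite fourth moment. The spectral norm of $\Sigma^{-1/2}\Phi_l$ is at most $K(1+l)^{-a}$ for some $a>1$, and $m=\lceil n/\log n\rceil$.*

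*(iii) We have $y_i=G_n(\xi_i,\xi_{i-1},\dots)$ with i.i.d. $\xi_i$, and standardized portfolio returns have bounded moments of order $2+\delta$. For each $k\ge0$, replacing all $\xi_{i-l}$, $l>k$, by independent copies changes $\Sigma^{-1/2}y_i$ by at most $K\sqrt p\,\varrho^k$ in $L^2$. Finally, $m=\lceil C\log n\rceil$ with $C$ large enough.*

Case (i) includes the model of BOP with entries from any fixed law of finite variance. Indeed, truncating the entries splits a linear form into a part with bounded fourth moment and a part with small variance, which gives (A2). In case (ii) the matrices $\Phi_l$ need not commute, and $a=1$ is the boundary of summability.

It remains to check the matrix inequality in (A3)(b). For the ordinary and Moore–Penrose inverses we assume that the returns contain some unpredictable noise:
$$y_i=u_i+\rho_i\Sigma_0^{1/2}\xi_i \tag{3.1}$$
jointly in distribution. Here the entries of the $\xi_i$ are i.i.d. from a fixed non-degenerate law, independent of all $(u_i,\rho_i)$. The $\rho_i$ are i.i.d. from a fixed law on $(0,\infty)$, and the process $u_i$ is arbitrary. This covers the model of BOP, multivariate $t$ returns, and Gaussian processes whose spectral density is bounded below by a multiple of $\Sigma$.

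**Proposition 3.2.** *In the cases of Proposition 3.1, each of the following conditions implies (A3).*

*(a) (Ridge inverse.) We have $\lambda_1\le Kt$. In case (i) it is enough that $\lambda_{k+1}\le Kt$ for some $k\le c_0n$, where $c_0>0$ depends only on $\omega$ and $m$.*

*(b) (Ordinary inverse.) We have $t=0$ and $\limsup p/n<1$, and (3.1) holds with $\Sigma_0\succeq\delta\Sigma$. The spectrum of $\Sigma$ is arbitrary.*

*(c) (Moore–Penrose inverse.) We have $\liminf p/n>1$, and (3.1) holds with $\rho_i\ge\delta$ and $\Sigma_0\succeq\delta\lambda_pI$. The spectrum satisfies the bound in (a) with $\lambda_p$ in place of $t$, and $t$ is a small enough multiple of $\lambda_p$. In cases (i) and (ii), (A4) then holds as well.*

**Corollary 3.1.** *Let $y_i-\mu=\Phi(y_{i-1}-\mu)+\epsilon_i$ be a stationary Gaussian VAR process such that $\Sigma^{-1/2}\Phi\Sigma^{1/2}$ has spectral norm at most $\varrho$. Let $s$ and $V_b$ be bounded, and let $m=\lceil C\log n\rceil$ with $C$ large enough. Suppose that either*

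- *$p/n\to c\in(0,1)$ and $A=S^{-1}$; or*
- *$p/n\to c\in(1,\infty)$, $A=S^+$ and $\lambda_{k+1}\le K\lambda_p$ for some $k\le n/2$.*

*Then*
$$\hat\alpha-\alpha_n^*=O_P\Big(\sqrt{\frac{\log n}{n}}\Big),\qquad \mathcal L(b+\hat\alpha d)-\mathcal L(b+\alpha_n^*d)=O_P\Big(\frac{\log n}n\Big).$$

## 4 Summary

The oracle shrinkage of the EU portfolio can be attained without independence over time or across components, and with feasible inverses on both sides of $c=1$. The same construction attains the double and nonlinear shrinkage oracles.

Unlike BOP, we prove convergence in probability rather than almost surely, and we estimate $\alpha_n^*$ directly rather than through a closed-form limit. The example in Section 2.1 shows that such a limit cannot depend on $\mu$, $\Sigma$, $b$ and $c$ alone. For the Moore–Penrose inverse we still restrict the spectrum apart from its largest eigenvalues. Long memory is not covered.

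## 5 Appendix: Proofs

The symbol $\lesssim$ hides constants that do not depend on $n$ or on the frequencies introduced below. Since $m/n\to0$, we may assume that $|J|\ge n/2$ for $J\in\mathcal J$. Note that $n/(2m)\le q\le n/m$ and $|W_j|\le6m$. Put
$$\Gamma=\max_{J\in\mathcal J}|\bar y_J-\mu|_*,\qquad D^2=\frac1n\sum_i(y_i-y_i^\circ)'\Sigma^{-1}(y_i-y_i^\circ).$$
Every $J\in\mathcal J$ is a union of at most three intervals, so $E\Gamma^2\le144r$. Also $ED^2\le\tau_n^2\le\eta_n^2$. A superscript $\circ$ marks quantities computed from the $y_i^\circ$.

Call a positive semidefinite matrix $S$ *admissible* if $\Sigma_t\preceq4r(S+tI)$. Let $\mathcal E$ be the event in (A3)(b) intersected with $\{D^2\le1/(4r)\}$. Then $P(\mathcal E^c)\lesssim\eta_n^2$. The norms $\{v'(S_J+tI)v\}^{1/2}$ and $\{v'(S_J^\circ+tI)v\}^{1/2}$ differ by at most $D\|v\|$. Hence all $S_J$ and $S_J^\circ$ are admissible on $\mathcal E$.

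A *multiplier* of $S$ is a matrix $B=T\chi(tT)$, where $T=(S+tI)^{-1}$ and $\chi$ is complex-valued with $|\chi|\le1$. Our norms are extended to complex vectors.

**Lemma 5.1.** *Let $S$ and $S^\circ$ be admissible.*

*(a) If $B$ is a multiplier of $S$ and $YY'\preceq nS$, then*
$$\|Ba\|\le4r|a|_*,\qquad\|BYv\|\le2\sqrt{rn}\,|v|,\qquad|Y'Ba|\le2\sqrt{rn}\,|a|_*.$$

*(b) For $\varphi(y)=\cos(\pi ky)$ or $\sin(\pi ky)$, the matrix $A(\varphi)-A^\circ(\varphi)$ is the real or imaginary part of*
$$\int B^\circ(S^\circ-S)B\,dF.$$
*Here $B$ and $B^\circ$ are multipliers of $S$ and $S^\circ$, and $F$ is a positive measure of mass $1+\pi k$. The measure and the functions defining the multipliers depend only on $k$.*

*Proof.* Write $B=T^{1/2}\chi(tT)T^{1/2}$. The matrices $\Sigma_t^{1/2}T^{1/2}$ and $T^{1/2}Y$ have spectral norms at most $2\sqrt r$ and $\sqrt n$. This gives (a).

For (b), put $\vartheta=\pi k$. We have $T-T^\circ=T^\circ(S^\circ-S)T$, and Duhamel's formula gives
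$$e^{\mathrm i\vartheta tT}-e^{\mathrm i\vartheta tT^\circ}=\mathrm i\int_0^\vartheta e^{\mathrm iutT^\circ}\,t(T-T^\circ)\,e^{\mathrm i(\vartheta-u)tT}du.$$
Therefore
$$Te^{\mathrm i\vartheta tT}-T^\circ e^{\mathrm i\vartheta tT^\circ}=T^\circ(S^\circ-S)Te^{\mathrm i\vartheta tT}+\mathrm i\int_0^\vartheta T^\circ(tT^\circ)e^{\mathrm iutT^\circ}(S^\circ-S)Te^{\mathrm i(\vartheta-u)tT}du.$$
Since $0\preceq tT^\circ\preceq I$, this has the stated form. ∎

Let $R_t$ minimize $|\mu-R\mathbf 1|_*$, and put $h=h_{R_t}\le1+\sqrt s$. Fix a constant $\Lambda>1$. Let $a_J$ be either $\mathbf 1/|\mathbf 1|_*$, or the $|\cdot|_*$-projection of $(\bar y_J-R_t\mathbf 1)/h$ onto the ball of radius $\Lambda$. With $\varphi$ as in Lemma 5.1(b), a *fund of frequency $k$* is the map
$$J\mapsto f_J=\frac{A_J(\varphi)a_J}{4r\Lambda}\,\mathbb 1\{S_J\text{ is admissible}\}.$$
It satisfies $\|f_J\|\le1$. We also count the constant map $f_J=b/\sqrt{V_b}$ as a fund of frequency $0$. For every fund, $f_J'\Sigma f_J\le1$, and $f_J$ depends only on the observations in $J$.

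**Lemma 5.2.** *Let $f$ be a fund of frequency $k$.*

*(a) On $\mathcal E$, $\|f_J-f_J^\circ\|\lesssim(1+k)D$ for all $J\in\mathcal J$.*

*(b) If $J$ is the full sample or one of $J_1,\dots,J_q$, then*
$$\frac1q\sum_jE\|f_J-f_{J\setminus W_j}\|^2\lesssim(1+k)^2\eta_n^2,$$
*and the same holds for $f^\circ$.*

*Proof.* The constant fund is trivial.

(a) Let $Y$ and $Y^\circ$ be the centered data matrices on $J$, and let $\Delta=Y-Y^\circ$. Then $|\Delta|_*\le\sqrt nD$ and
$$S_J-S_J^\circ=(\Delta Y'+Y^\circ\Delta')/n.$$
Lemma 5.1(a) gives $\|B^\circ(S_J^\circ-S_J)Ba_J\|\lesssim D$. Projection onto a ball is a contraction, so $|a_J-a_J^\circ|_*\le\sqrt2D$. Now apply Lemma 5.1(b).

(b) Put $J'=J\setminus W_j$. Let $Y_j$ and $Z_j$ have the columns $y_i-\bar y_J$ and $y_i-\bar y_{J'}$, respectively, for $i\in J\cap W_j$. Direct calculation gives
$$S_J-S_{J'}=Z_jY_j'/n,\qquad\bar y_J-\bar y_{J'}=Z_j\mathbf 1/|J|, \tag{5.1}$$
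and
$$\max(|Y_j|_*,|Z_j|_*)\le|X_j|_*+\sqrt{6m}\,\Gamma. \tag{5.2}$$
On $\mathcal E$, Lemma 5.1 therefore yields
$$\|f_J-f_{J'}\|\lesssim\frac{|Z_j|_*}n\Big(\sqrt m+\int|Y_j'Ba_J|\,dF\Big).$$
The multipliers $B$ belong to $S_J$ and do not depend on $j$. Each index lies in at most three windows, so
$$\sum_j|Y_j'Ba_J|^2\le3|Y'Ba_J|^2\lesssim n.$$
By the Cauchy–Schwarz inequality and (5.2), on $\mathcal E$,
$$\frac1q\sum_j\|f_J-f_{J\setminus W_j}\|^2\lesssim(1+k)^2(\nu_n+\Gamma^2)\frac mn.$$
On $\mathcal E^c$ the left side is at most $4$. Taking expectations proves the claim for $f$. For $f^\circ$, combine these bounds with (a) and the triangle inequality. ∎

**Lemma 5.3.** *Let $f$ and $g$ be funds of frequencies $k$ and $l$. For $i\in I_j$ put $e_i^\circ=(f^\circ_{J_j})'(y_i^\circ-\mu)$ and $\tilde e_i^\circ=(g^\circ_{J_j})'(y_i^\circ-\mu)$. Then*
$$E\Big(\frac1n\sum_ie_i^\circ\Big)^2\lesssim(1+k)^2\eta_n^2,$$
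$$E\Big|\frac1n\sum_j\sum_{i\in I_j}\big\{e_i^\circ\tilde e_i^\circ-(f_{J_j}^\circ)'\Sigma g_{J_j}^\circ\big\}\Big|\lesssim(1+k+l)\varepsilon_n.$$

*Proof.* Let $[x]$ denote $x$ clipped to $[-L,L]$. Under (A2′) take $L=\infty$ and $C_L=1$. Otherwise take $L=\eta_n^{-1/2}$ and $C_L=L^2$.

For nonrandom $u,v$, let $\ell_i(u,v)$ be the product $[u'(y_i^\circ-\mu)][v'(y_i^\circ-\mu)]$ minus its expectation. If all arguments have variance at most one, then
$$E\ell_i(u,v)^2\lesssim C_L,\qquad E\{\ell_i(u,v)-\ell_i(u_1,v_1)\}^2\lesssim C_L(\|u-u_1\|^2+\|v-v_1\|^2). \tag{5.3}$$
Under (A2′) this follows from the Cauchy–Schwarz inequality. Otherwise it holds because clipping is a contraction.

Put
$$U_j=\frac1n\sum_{i\in I_j}\ell_i(f_{J_j}^\circ,g_{J_j}^\circ),$$
and define $U_j^{j'}$ in the same way with $J_j\setminus W_{j'}$ in place of $J_j$. The block $I_j$ is independent of the $y_i^\circ$ outside $W_j$. So, given those observations, $U_j$ and $U_j^{j'}$ have mean zero.

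If $|j-j'|\ge2$, then $U_{j'}^j$ depends only on observations outside $W_j$, and symmetrically for $U_j^{j'}$. Thus $EU_jU_{j'}^j=EU_j^{j'}U_{j'}=EU_j^{j'}U_{j'}^j=0$, and
$$EU_jU_{j'}=E(U_j-U_j^{j'})(U_{j'}-U_{j'}^j).$$
Apply (5.3) conditionally, together with Minkowski's inequality within blocks. By Lemma 5.2(b), these terms sum to at most a constant times $C_L(1+k+l)^2\eta_n^2$. The at most $3q$ remaining terms contribute a constant times $C_Lm/n$. Hence
$$E\Big(\sum_jU_j\Big)^2\lesssim C_L(1+k+l)^2\eta_n^2.$$

Finally, $|xy-[x][y]|\le x^2\mathbb 1\{|x|>L\}+y^2\mathbb 1\{|y|>L\}$. Removing the clipping therefore costs at most $4\omega(L)$ in expectation. This proves the second bound. The first follows from the same argument with $\ell_i(u)=u'(y_i^\circ-\mu)$, which needs no clipping. ∎

**Proof of Theorem 2.1.** Let $\Omega=\mathcal E\cap\{\Gamma\le\Lambda-1\}$. On $\Omega$ neither the projection nor the indicator in the definition of a fund is active. Write $\langle x\rangle^2=n^{-1}\sum_ix_i^2$.

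For a fund of frequency $k$, let $f$ denote its full-sample value, and put $e_i=f_{J_j}'(y_i-\mu)$ for $i\in I_j$. We have
$$e_i-e_i^\circ=(f_{J_j}-f_{J_j}^\circ)'(y_i-\mu)+(f_{J_j}^\circ)'(y_i-y_i^\circ).$$
The vector $f_{J_j}-f_{J_j}^\circ$ is constant within a block. So, on $\mathcal E$,
$$\langle e-e^\circ\rangle^2\le\frac2n\sum_j|X_j|_*^2\|f_{J_j}-f_{J_j}^\circ\|^2+2D^2\lesssim(1+k)^2\nu_nqD^2.$$
The right side has expectation at most $(1+k)^2\eta_n^2$. Together with Lemma 5.2(b), this shows that
$$\zeta_i(f)=e_i^\circ-f'(\bar y-\mu)+z_i,\qquad E[\langle z\rangle^2;\Omega]\lesssim(1+k)^2\eta_n^2, \tag{5.4}$$
where $z_i=e_i-e_i^\circ-(f_{J_j}-f)'(\bar y-\mu)$.

The middle term in (5.4) does not depend on $i$, so it cancels from sample covariances. Also $E\langle e^\circ\rangle^2\le1$. Let $g$ be a fund of frequency $l$. By (5.4), the first bound of Lemma 5.3 and the Cauchy–Schwarz inequality,
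$$E\Big[\Big|\hat C(f,g)-\frac1n\sum_ie_i^\circ\tilde e_i^\circ\Big|;\Omega\Big]\lesssim(1+k)(1+l)\eta_n.$$
Now apply the second bound of Lemma 5.3, and use Lemma 5.2 to replace $f_{J_j}^\circ$ and $g_{J_j}^\circ$ by $f$ and $g$. We obtain
$$E\big[|\hat C(f,g)-f'\Sigma g|;\Omega\big]\lesssim(1+k)(1+l)\varepsilon_n. \tag{5.5}$$

For the mean,
$$\frac1n\sum_j\sum_{i\in I_j}f_{J_j}'(y_i-R\mathbf 1)-f'(\mu-R\mathbf 1)=\frac1n\sum_ie_i+\frac1n\sum_j|I_j|(f_{J_j}-f)'(\mu-R\mathbf 1).$$
Divide by $h_R$ and take the supremum over $R$ of the absolute value. By the bounds above, the result has expectation on $\Omega$ of order at most $(1+k)\eta_n$.

It remains to pass from funds to rules. A function in $C^3[0,1]$ extends to a 2-periodic function of comparable $C^3$ norm. Its Fourier coefficients are therefore at most a constant times $\|\varphi\|_{C^3}(1+k)^{-3}$. Next,
$$\bar y_J-R\mathbf 1=(\bar y_J-R_t\mathbf 1)+(R_t-R)\mathbf 1,$$
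and both $h$ and $|R_t-R||\mathbf 1|_*$ are at most $h_R$, by orthogonality. So on $\Omega$ every rule is a series of funds, the same series for all $J$, with coefficients $\lesssim N(w)(1+k)^{-3}$.

There are at most four funds of each frequency, and $\sum_k(1+k)^{-2}<\infty$. Summing (5.5) and the bound for the mean shows that the left side in the theorem has expectation $O(\varepsilon_n)$ on $\Omega$. Since $\limsup_nP(\Omega^c)\le144r/(\Lambda-1)^2$ and $\Lambda$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2.2.** For the ridge and ordinary inverses, $A=A(\varphi_A)$ with $\varphi_A\equiv1$. For $S^+$, fix a smooth $\varphi_A$ with $\varphi_A(y)=1/(1-y)$ on $[0,1/3]$ and $\varphi_A(1)=0$. By (A4), with probability tending to one, $S_J^+=A_J(\varphi_A)$ for the full sample and all $J_j$. Thus $d$ is a rule in both cases.

Next,
$$\theta:=|\mathbf 1|_*^2/\mathbf 1'A\mathbf 1=O_P(1). \tag{5.6}$$
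For $S^+$ this is assumed. For $T$, take $v=\Sigma_t^{-1}\mathbf 1$. Then $\mathbf 1'T\mathbf 1\ge|\mathbf 1|_*^4/v'(S+tI)v$ and $Ev'(S+tI)v\le|\mathbf 1|_*^2$, which gives (5.6).

By Lemma 5.1(a), $|\hat R-R_t||\mathbf 1|_*\lesssim\theta(h+\Gamma)$ on $\mathcal E$. Hence $h_{\hat R}=O_P(\sigma_n)$. Also $\hat V|\mathbf 1|_*=\theta V_t^{1/2}$, so $N(d)=O_P(\sigma_n)$.

Write $\alpha_n^*=F_n/G_n$ with $G_n=d'\Sigma d$, and $\hat\alpha=\hat F_n/\hat G_n$ with $\hat G_n=\hat C(d,d)$. Since $d'\mathbf 1=0$, Theorem 2.1 gives
$$|\hat F_n-F_n|+|\hat G_n-G_n|=O_P(\varepsilon_n\sigma_n^2).$$
Now $\mathcal L(b+\alpha d)-\mathcal L(b)=\alpha^2G_n/2-\alpha F_n$, and $\hat\alpha_\Theta$ minimizes the estimated version of this function over $\Theta$. (If $\hat G_n=0$, take any such minimizer.) This proves (a).

For (b), $d'\mathbf 1=0$ implies $(d'\mu)^2\le sG_n$. Thus $|F_n|\lesssim\sigma_nG_n^{1/2}$ and $\alpha_n^*=O_P(1)$. Also $\hat G_n/G_n\to1$ in probability. Therefore
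$$\hat\alpha-\alpha_n^*=\frac{(\hat F_n-F_n)-\alpha_n^*(\hat G_n-G_n)}{\hat G_n}=O_P(\varepsilon_n).$$
The excess loss equals $G_n(\hat\alpha-\alpha_n^*)^2/2$, and $G_n\lesssim N(d)^2$ on $\mathcal E$. ∎

**Proof of Proposition 2.1.** (a) Take $\mu$ as in (2.2) and $\tilde\mu=(1+n^{-1/2})\mu$. The two Gaussian samples are mutually contiguous. Since $d'\Sigma b=0$, on any given data the two oracle intensities differ by the factor $1+n^{-1/2}$. An estimator with error $o_P(n^{-1/2})$ in both models would force $\alpha_n^*\to0$ under $\mu$. This contradicts (2.2).

(b) Let $y_i=z+\xi_i$, where the $\xi_i$ are independent $N(0,I)$, and $z$ is independent of them and uniform on $\{z:\mathbf 1'z=0,\ z'z=\tau^2/2\}$. Using a fresh copy of $z$ for each $i$ gives (A1) with $m=1$. Conditions (A2′), (A3)(a) and (A3)(b) follow from the boundedness of $z$ and the bounds on the extreme singular values of Gaussian matrices.

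Here $\mu=0$ and $\Sigma b=b$, so $\alpha_n^*=0$. Given $z$, however, the sample is i.i.d. $N(z,I)$. An estimator that is consistent along every sequence of such means is uniformly consistent over them. By (2.2) it then tends to $a(\tau^2/2,c)>0$. ∎

**Proof of Theorem 2.3.** On $\mathcal E$ we have $\hat s\le r|\bar y-R_t\mathbf 1|_*^2$. With (5.6), this gives $\hat\sigma=O_P(\sigma_n)$ and $\hat V^{1/2}|\mathbf 1|_*=O_P(1)$. Hence $\sup_{\mathcal W_H}N(w)=O_P(H\sigma_n)$. By Theorem 2.1, the criterion differs from $\mathcal L(w)+\hat R/\beta$ by $O_P(H^2\varepsilon_n\sigma_n^2)$, uniformly on $\mathcal W_H$. This proves the first claim.

For the second, take $w\in\mathcal V_K$ and mollify $\varphi$ and $\psi$ with bandwidth $\kappa$. This changes them by at most $K\kappa$ and gives $C^3$ norms $\lesssim\kappa^{-2}$. It changes $w'\mathbf 1$ by at most
$$K\kappa\big(\hat\sigma+\hat s^{1/2}\big)\hat V^{-1/2}\le2K\kappa\hat\sigma\hat V^{-1/2}.$$
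Adding a constant $\kappa_1$ to $\varphi$ changes $w'\mathbf 1$ by exactly $\kappa_1\hat\sigma\hat V^{-1/2}$. So some $|\kappa_1|\le2K\kappa$ restores the budget constraint.

Take $\kappa$ to be a large multiple of $H^{-1/2}$. For large $H$, the resulting portfolio $\tilde w$ lies in $\mathcal W_H$. On $\mathcal E$ we have $\|w-\tilde w\|\lesssim\kappa\hat\sigma$, and both portfolios have variance $\lesssim V_b+\hat\sigma^2$. As $w-\tilde w$ is self-financing, $|(w-\tilde w)'\mu|\le\sqrt s\,\|w-\tilde w\|$. Thus $|\mathcal L(w)-\mathcal L(\tilde w)|=O_P(\kappa\sigma_n^2)$, uniformly in $w$. ∎

**Proof of Proposition 3.1.** It is enough to take $t=0$. Put $x_i=\Sigma^{-1/2}(y_i-\mu)$.

(i) Here $\tau_n=0$. Split the sample into $m+1$ subsequences of independent vectors. Doob's inequality then gives (A3)(a). The variables $|x_i|^2/p$ are averages of uniformly integrable variables, so they are uniformly integrable. Hence $\max_i|x_i|^2=o_P(n^2)$, and we may take $\nu_n=o(n)$.

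In cases (ii) and (iii), define $y_i^\circ$ by replacing $\xi_{i-l}$, $l>m$, with copies that are independent for different $i$. With $\mathcal F_k=\sigma(\xi_k,\xi_{k-1},\dots)$, write
$$x_i=\sum_{l\ge0}\{E(x_i\mid\mathcal F_{i-l})-E(x_i\mid\mathcal F_{i-l-1})\}.$$
For fixed $l$ the summands are martingale differences in $i$. Their $L^2$ norms are $\lesssim\sqrt p\,(1+l)^{-a}$ in case (ii) and $\lesssim\sqrt p\,\varrho^l$ in case (iii). The inequalities of Doob and Minkowski give (A3)(a).

(ii) Linear forms of independent variables with bounded fourth moments satisfy (A2′). We have $\tau_n^2\lesssim nm^{1-2a}$, so $n\tau_n^2/m\lesssim n^2m^{-2a}$ tends to zero polynomially. By Latała (2005), a $p\times n$ matrix with i.i.d. centered entries of finite fourth moment has expected spectral norm $\lesssim\sqrt n+\sqrt p$. Summing over $l$ gives $E\max_j|X_j|_*\lesssim\sqrt n$. Take $\nu_n=\sqrt{\log n}$.

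(iii) We have $\tau_n^2\le n^{-3}$ for large $C$. The variables $|x_i|^2/p$ have bounded moments of order $1+\delta/2$. So for some $\delta_1>0$, $\max_i|x_i|^2\le n^{2-\delta_1}$ with probability tending to one. Take $\nu_n=6mn^{1-\delta_1}$. ∎

**Lemma 5.4.** *Assume (A1)–(A3), $t>0$ and $\Sigma_t\preceq K\Sigma$. Assume also that $|X_j|_*^2/n$ is bounded in probability uniformly in $j$. Then $|\mathbf 1|_*^2/\mathbf 1'S^+\mathbf 1=O_P(1)$.*

*Proof.* Put $a=\mathbf 1/|\mathbf 1|_*$, $u=Ta$ and $u_j=T_{J_j}a$. Since $1/x\ge x/(x+t)^2$ for $x>0$, we have $a'S^+a\ge u'Su$.

Use (5.1) with $J$ the full sample. It gives $u_j-u=T_{J_j}Z_jY_j'u/n$. Let $n\kappa_j$ be the square of the right side of (5.2). On $\mathcal E$,
$$|Y_j'u_j|\le(1+r\kappa_j)|Y_j'u|.$$
For every $x>0$ it follows that
$$3\,a'S^+a\ge\frac1{(1+rx)^2}\cdot\frac1n\sum_{j:\kappa_j\le x}\sum_{i\in I_j}\zeta_i(u)^2. \tag{5.7}$$

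By Theorem 2.1, the average of $\zeta_i(u)^2$ over all $i$ is at least $u'\Sigma u-o_P(1)$. Moreover $u'\Sigma u\ge(a'Ta)^2/K$, which is bounded away from zero in probability by (5.6) for $A=T$.

It remains to bound the blocks omitted from (5.7). By (5.4), $\zeta_i(u)$ is the sum of three terms: one with uniformly integrable square, one that is $O_P(1)$ and common to all $i$, and a remainder whose mean square is $o_P(1)$. The $\kappa_j$ are bounded in probability uniformly in $j$, so the expected fraction of omitted blocks is small for large $x$. Their contribution is therefore arbitrarily small in probability when $x$ is large, and (5.7) gives the claim. ∎

**Proof of Proposition 3.2.** By Proposition 3.1, only the matrix inequality in (A3)(b) and (A4) need proof.

(a) If $\lambda_1\le Kt$, the inequality is immediate. In case (i) we use the small-ball method of Koltchinskii and Mendelson (2015).

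Keep every $(m+1)$th observation and group these into $n_1\asymp n/m$ disjoint pairs. The differences $g_1,\dots,g_{n_1}$ within pairs are independent, with mean zero and covariance $2\Sigma$. For $v'\Sigma v=1$, (A2) gives an $L\ge1$ such that
$$1\le E[(v'g_j)^2\mathbb 1\{|v'g_j|\le L\}]\le L^2E\min(|v'g_j|,1).$$
Put $t_1=K^2t/c_0$, so that $\operatorname{tr}\Sigma(\Sigma+t_1I)^{-1}\le2c_0n$.

Consider the set of $v$ with $v'\Sigma v=1$ and $t_1|v|^2\le1$. By symmetrization and contraction, the expected supremum over this set of the deviation of $n_1^{-1}\sum_j\min(|v'g_j|,1)$ from its mean is at most a universal constant times $\sqrt{c_0m}$. Choose $c_0$ so that this is at most $L^{-2}/4$. By the bounded differences inequality, the average then exceeds $L^{-2}/2$ on the whole set, except with exponentially small probability.

Now $nS_J\succeq\frac12\sum g_jg_j'$, where the sum is over the pairs inside $J$, and at most $12m$ pairs are missing. Hence $v'S_Jv\gtrsim1$ on this set. Every other $v$ with $v'\Sigma v=1$ has $t_1|v|^2>1$. This proves (a).

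For (b) and (c) we use Theorem 1 of Tikhomirov (2016). Let $\Xi$ be an $n_1\times n_2$ matrix with i.i.d. entries from a fixed non-degenerate law, where $n_1\ge(1+\delta_1)n_2$ and $n_1$ is large. Then for every nonrandom matrix $B$,
$$P\{s_{\min}(\Xi+B)\le c_1\sqrt{n_1}\}\le e^{-c_2n_1}, \tag{5.8}$$
where $c_1,c_2>0$ depend only on the law and on $\delta_1$. We condition on all $(u_i,\rho_i)$.

(b) Choose $\rho_0>0$ so small that, except with exponentially small probability, each $J\in\mathcal J$ contains $n_1\ge\max\{(1+\delta_1)(p+1),n/2\}$ indices with $\rho_i\ge\rho_0$. For these indices, let $\Xi+B$ have the rows $(\Sigma_0^{-1/2}y_i/\rho_i)'$, and let $a=(1/\rho_i)_i$. With $\tilde v=\Sigma_0^{1/2}v$,
$$nv'S_Jv\ge\rho_0^2\min_{x\in\mathbb R}|(\Xi+B)\tilde v-xa|^2.$$

Append to $\Xi+B$ the column $\xi_0+ka$, where $\xi_0$ has fresh i.i.d. entries and $k$ is a positive integer. By (5.8), with probability at least $1-e^{-c_2n_1}$, the enlarged matrix has smallest singular value above $c_1\sqrt{n_1}$ for infinitely many $k$. Apply it to the vector $(\tilde v',-x/k)'$ and let $k\to\infty$ along these values. This gives
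$$|(\Xi+B)\tilde v-xa|\ge c_1\sqrt{n_1}\,|\tilde v|\quad\text{for all }\tilde v\text{ and }x.$$
Hence $S_J\succeq c_3\Sigma$ for a constant $c_3>0$. A union bound over the at most $(q+1)^2$ sets $J$ proves (b).

(c) The $p\times n$ data matrix has the form $\Sigma_0^{1/2}(\Xi+B)\operatorname{diag}(\rho_i)$. By (5.8), its squared smallest singular value is at least $c_1^2\delta^3\lambda_pp$, except with exponentially small probability. Deleting columns and centering restrict this matrix to a subspace of $\mathbb R^n$. So all nonzero eigenvalues of all $S_J$ are at least $c_1^2\delta^3\lambda_p$.

Take $t=c_1^2\delta^3\lambda_p/2$. Part (a) gives (A3), and the eigenvalue gap in (A4) holds. In cases (i) and (ii) we have $\max_jE|X_j|_*\lesssim\sqrt n$, so Lemma 5.4 gives the rest of (A4). ∎

**Proof of Corollary 3.1.** Put $\delta=(1-\varrho)/(1+\varrho)$. The spectral density of $\Sigma^{-1/2}y_i$, normalized to have average $I$, lies between $\delta I$ and $\delta^{-1}I$. The same bounds hold for the covariance matrix of the stacked sample. The lower bound gives (3.1) with Gaussian $\xi_i$, $\rho_i=1$ and $\Sigma_0=\delta\Sigma$. The upper bound and a net argument show that the matrix with columns $\Sigma^{-1/2}(y_i-\mu)$ has spectral norm $\lesssim\sqrt n$, except with exponentially small probability. So $\nu_n$ is bounded. As in Proposition 3.1, (A3)(a) holds and $\tau_n^2\le n^{-3}$.

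For $c<1$, the proof of Proposition 3.2(b) gives the matrix inequality. For $c>1$, take $t$ as in part (c). Write $v=v_1+v_2$, with $v_1$ in the span of the $k$ leading eigenvectors of $\Sigma$ and $v_2$ orthogonal to it. Applying the proof of (b) to these $k$ components, and then the spectral norm bound, we get
$$v_1'\Sigma v_1\lesssim v_1'S_Jv_1\lesssim v'S_Jv+v_2'\Sigma v_2,\qquad v_2'\Sigma v_2\lesssim t|v|^2.$$
This is the matrix inequality, and (A4) follows as in (c). In both cases $\varpi_n$ is exponentially small, $\varepsilon_n\lesssim\sqrt{\log n/n}$, and $\sigma_n$ is bounded.

It remains to bound $d'\Sigma d$ from below. In (3.1) the mean $\bar\xi$ is independent of the $u_i$ and the $\xi_i-\bar\xi$, which determine $S$. Given these variables, $d$ is affine in $\bar\xi$, with linear part $\gamma^{-1}\sqrt\delta\,\hat Q\Sigma^{1/2}$, where $\hat Q=A-\hat VA\mathbf 1\mathbf 1'A$. The conditional mean of $d'\Sigma d$ is therefore at least
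$$\frac{\delta}{\gamma^2n}\|\Sigma^{1/2}\hat Q\Sigma^{1/2}\|_F^2\ge\frac{\delta}{\gamma^2n}\cdot\frac{(\operatorname{tr}\hat QS)^2}{\|\Sigma^{-1/2}S\Sigma^{-1/2}\|_F^2}.$$
Here $\operatorname{tr}\hat QS=\operatorname{rank}S-1\asymp n$, and the denominator is $\lesssim n$ with probability tending to one. So the conditional mean is bounded away from zero.

A nonnegative quadratic polynomial $G$ of a Gaussian vector satisfies $P(G\le x\,EG)\le C\sqrt x$ with a universal constant $C$ (Carbery and Wright, 2001). Hence $1/d'\Sigma d=O_P(1)$, and Theorem 2.2(b) applies. ∎
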